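# Complete higher-order optimality conditions for pessimistic bilevel programs with analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the derivatives of the data at one decision of the leader can reveal about its local optimality in a bilevel program. The follower's problem may be nonconvex and may have many solutions. We assume that its feasible sets are bounded and that the Mangasarian–Fromovitz condition holds at its solutions. The main tool is a locally Hölder continuous *resolvent function*, whose sign locates both two-level value functions relative to a given level. For every $k$ it yields a necessary condition $(N_k)$ and a sufficient condition $(S_k)$, which involve derivatives of order at most $2k$ in the leader's variable. Neither calmness, inner semicontinuity, nor continuity of the pessimistic value function is required.

For each real analytic program and all large $k$, condition $(N_k)$ holds exactly at the local pessimistic solutions. For smooth programs, the two hierarchies exhaust all conditions based on such derivatives. Consequently, necessary conditions of this kind cannot characterize optimistic solutions, and sufficient ones cannot recognize all strict pessimistic solutions. Within a natural family of polynomial perturbations of any analytic program, a gap between $(N_k)$ and $(S_k)$ occurs only in codimension at least $k-1$. This bound is sharp and independent of the dimensions. For analytic programs with a convex lower level and an upper-level objective concave in the follower's variable, we also obtain a complete multiplier rule.

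**Keywords:** pessimistic bilevel programs; two-level value functions; higher-order optimality conditions; finite determinacy; subanalytic geometry

**Mathematics Subject Classification 2020:** 90C26; 90C31; 90C46; 49J53; 32B20

## 1 Introduction

In a bilevel program the leader chooses $x\in X$ and pays $F(x,y)$, where the follower's reply $y$ belongs to

$$S(x):=\operatorname*{argmin}_y\{f(x,y)\mid y\in K(x)\},\qquad K(x):=\{y\in Y\mid g(x,y)\le 0\}. \tag{1.1}$$

We fix a nonempty compact set $X\subset\mathbb R^n$ and a closed ball $Y\subset\mathbb R^m$, which serves only to bound the replies. A *program* is a triple $P=(F,f,g)$ of $C^\infty$ functions on $\mathbb R^n\times\mathbb R^m$, with $F$ and $f$ real-valued and $g$ taking values in $\mathbb R^p$. It is *analytic* if these functions are real analytic and $X$ is subanalytic, for instance given by analytic inequalities. Since the reply need not be unique, one distinguishes the optimistic and the pessimistic problem:

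$$(P_o)\qquad \min_{x\in X}\ \varphi_o(x):=\min_y\{F(x,y)\mid y\in S(x)\}, \tag{1.2}$$

$$(P_p)\qquad \min_{x\in X}\ \varphi_p(x):=\max_y\{F(x,y)\mid y\in S(x)\}. \tag{1.3}$$

Even with regular constraints, $\varphi_p$ is in general only upper semicontinuous. The paper [4] shows how irregular bilevel value functions can be.

Dempe, Mordukhovich and Zemkoho [6, 7] derived necessary conditions for $(P_p)$ in two ways. Their lower subdifferential conditions rest on assumptions that make $\varphi_p$ Lipschitz continuous. Their upper subdifferential conditions avoid this requirement, but may be void. The stationarity concepts of [6] are the targets of recent algorithms [2, 5]. Other approaches use approximations and reformulations [14, 21, 24, 25]. For the optimistic model, sufficient conditions are given in [17], and generic properties are known for a scalar leader's variable [11, 12] and for the Karush–Kuhn–Tucker (KKT) reformulation [1].

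These works leave a basic question open. *Can necessary conditions built from derivatives at the reference point exclude every point that is not a local solution?* We show that, for analytic data, the answer is affirmative for $(P_p)$ and negative for $(P_o)$. In this respect the pessimistic problem is the better behaved one.

Our approach is based on the *resolvent function*

$$\sigma_c(x):=\operatorname*{argmax}_{s\in\mathbb R}\ \min_{y\in K(x)}\Big\{f(x,y)+s\big(F(x,y)-c\big)-\tfrac12 s^2\Big\},\qquad c\in\mathbb R. \tag{1.4}$$

It is nonnegative exactly where $\varphi_p\ge c$, and positive exactly where $\varphi_o>c$. Moreover, an explicit perturbation of $(F,f)$ adds any prescribed function of $x$ to it. From (1.4) we obtain conditions $(N_k)$ and $(S_k)$. Under the Mangasarian–Fromovitz condition at the lower-level solutions, they have the following properties.

**(i)** They are necessary and sufficient, respectively, for local optimality. They depend only on the Taylor polynomials of degree $2k$ of the data in $x$ (Theorem 4.1).

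**(ii)** For an analytic program, a single condition $(N_k)$ describes exactly the local solutions of $(P_p)$. The order $k$ depends on the program but not on the point (Theorem 4.2).

**(iii)** Among the perturbations (3.2) of an analytic program by polynomials of a fixed degree bound $D\ge k-1$, those for which $(N_k)$ and $(S_k)$ disagree somewhere have codimension at least $k-1$. This bound is attained already by functions of one variable (Theorem 4.4).

**(iv)** Derivatives at the reference point give no further information (Theorem 4.8). For analytic data, all necessary conditions of this kind for $(P_o)$, taken together, say precisely that $\varphi_p(x)\ge\varphi_o(\bar x)$ near $\bar x$ (Corollary 4.9).

Several ingredients are classical. Adding a multiple of $F$ to $f$ is due to Molodtsov [20]; see also Loridan and Morgan [15]. Formula (1.4) applies Minty's resolvent [19] to the coefficient of this multiple. The question addressed in (iv) is modeled on the sufficiency of jets in singularity theory [13]. The single-level lemma behind (iii) is a higher-order relative of the generic quadratic growth theorem of Drusvyatskiy, Ioffe and Lewis [9]. To our knowledge, the use of (1.4) and the results (i)–(iv) are new.

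Section 2 collects the tools. Section 3 studies the resolvent function, and Section 4 proves (i)–(iv). Section 5 derives multiplier conditions of the upper type, and Section 6 discusses the scope of the results.

We assume throughout that $K(x)\ne\emptyset$ for $x\in X$. In local statements this is needed only near the reference point.

## 2 Tools of Variational Analysis and Subanalytic Geometry

Consider the tilted lower-level problem

$$V(x,s):=\min_y\{f(x,y)+sF(x,y)\mid y\in K(x)\}, \tag{2.1}$$

and let $S(x,s)$ be its solution set. The function $V(x,\cdot)$ is finite and concave. By Danskin's formula [23, Theorem 10.31], its superdifferential is

$$\partial^+V(x,s)=\operatorname{co}\{F(x,y)\mid y\in S(x,s)\}. \tag{2.2}$$

In particular,

$$\partial^+V(x,0)=[\varphi_o(x),\varphi_p(x)]=:I(x). \tag{2.3}$$

We call $P$ *regular at* $\bar x$ if $\emptyset\neq S(\bar x)\subset\operatorname{int}Y$ and every $y\in S(\bar x)$ satisfies the Mangasarian–Fromovitz condition

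$$\big[\nabla_yg(\bar x,y)^\top u=0,\ u\ge0,\ u^\top g(\bar x,y)=0\big]\Longrightarrow u=0.$$

This is the lower-level regularity used in [6], and it is our only constraint qualification. It has two standard consequences.

**(R1)** The function $V$ is finite and Lipschitz continuous around $(\bar x,0)$; see [10]. Hence $S(x,s)$ lies in any prescribed neighborhood of $S(\bar x)$ when $(x,s)$ is close to $(\bar x,0)$. In particular, $\varphi_p$ is upper semicontinuous and $\varphi_o$ is lower semicontinuous at $\bar x$.

**(R2)** There is $\kappa>0$ such that $\operatorname{dist}(y,K(x))\le\kappa\|g(x,y)_+\|$ for all $(x,y)$ near $\{\bar x\}\times S(\bar x)$; see [22].

Next we specify what a condition based on derivatives is.

**Definition 2.1 (pointbased conditions).** Fix $\bar x\in X$ and $j\in\{1,2,\dots,\infty\}$.

**(i)** Two programs are *$j$-equivalent* if their partial derivatives in $x$ of orders $0$ to $j$ agree on $\{\bar x\}\times Y$.

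**(ii)** A *pointbased condition of order $j$* is a property of programs regular at $\bar x$ that is preserved under $j$-equivalence. If no order is mentioned, we mean $j=\infty$.

**(iii)** Let $*\in\{o,p\}$. The condition is *necessary* for $(P_*)$ if it holds whenever $\bar x$ is a local solution of $(P_*)$. It is *sufficient* if it holds only in that case.

Regularity is preserved under $j$-equivalence. The definition is deliberately generous: a condition may use the set $X$, the entire lower-level problem at $\bar x$, and any number of derivatives in $y$. The stationarity systems of [6] have order one in this sense. A multiplier rule under a pointbased qualification gives the pointbased necessary condition "the qualification fails or multipliers exist."

We call a set or function *definable* if it is globally subanalytic. This class contains the semialgebraic sets, the compact subanalytic sets, and the restrictions of analytic functions to the latter. We use the following facts from [3, 8, 18].

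**(T1)** First-order formulas involving definable objects produce definable objects. Definable families of nonempty sets have definable selections. A definable function of $t>0$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$.

**(T2)** A nonempty definable set of dimension $e$ contains the image of a definable $C^1$ immersion of an open box $U\subset\mathbb R^e$. A definable map on $U$ is $C^1$ on a smaller box. Given a definable function on $U\times(0,1)$ and a finite definable partition of this set, there are a smaller box $U'$ and $t_0>0$ such that $U'\times(0,t_0)$ lies in one part and the function is $C^1$ there. These statements follow from cell decomposition.

**(T3)** Definable maps do not raise dimension, and dimension is additive for products. If all fibers of a definable set over $\mathbb R^r$ have dimension at most $e$, then the set has dimension at most $r+e$.

**(T4)** Let $h:A\times(0,1)\to\mathbb R$ be definable. There is a positive integer $N$ such that, for every $a\in A$, one of the relations

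$$h(a,t)\le -t^N,\qquad h(a,t)=0,\qquad h(a,t)\ge t^N$$

holds for all sufficiently small $t>0$; see [18, Proposition 5.2].

**(T5)** A continuous definable function $\rho\ge0$ on a compact set, with zero set $Z\neq\emptyset$, satisfies $\rho\ge\kappa\operatorname{dist}(\cdot,Z)^N$ for some $\kappa>0$ and some positive integer $N$. Every point in the closure of a definable set is the value at $t=0$ of an analytic curve that lies in the set for small $t>0$.

## 3 Resolvent Approach to Pessimistic Bilevel Programs

The function maximized in (1.4) is $V(x,s)-cs-s^2/2$, which is strongly concave in $s$. Thus $\sigma_c(x)$ is well defined, and it is the unique solution $s$ of

$$c+s\in\partial^+V(x,s). \tag{3.1}$$

By (2.2), this inclusion means that $F(x,y_1)\le c+s\le F(x,y_2)$ for some $y_1,y_2\in S(x,s)$.

Given a smooth function $q$ of $x$, define the perturbed program

$$P^q:=(F+q,\ f-qF,\ g). \tag{3.2}$$

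It has the same constraints as $P$. Objects associated with it carry the superscript $q$.

**Theorem 3.1 (basic properties of the resolvent function).** *The following assertions hold whenever $K(x)\neq\emptyset$.*

**(i)** *We have*

$$\sigma_c(x)\ge0\iff\varphi_p(x)\ge c,\qquad \sigma_c(x)>0\iff\varphi_o(x)>c, \tag{3.3}$$

$$\min\{0,\varphi_p(x)-c\}\le\sigma_c(x)\le\max\{0,\varphi_o(x)-c\}. \tag{3.4}$$

**(ii)** *The function $c\mapsto\sigma_c(x)$ is nonincreasing and $1$-Lipschitz.*

**(iii)** *For every $q$,*

$$\sigma^q_c(x)=\sigma_c(x)+q(x). \tag{3.5}$$

**Proof.** By (2.3), the left and right derivatives at $s=0$ of the function maximized in (1.4) are $\varphi_p(x)-c$ and $\varphi_o(x)-c$. This gives (3.3).

Write $\sigma=\sigma_c(x)$. The superdifferential of a concave function is nonincreasing. Hence (3.1) yields $c+\sigma\le\varphi_o(x)$ if $\sigma>0$, and $c+\sigma\ge\varphi_p(x)$ if $\sigma<0$. This proves (3.4).

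For (ii), let $c'>c$ and $\sigma'=\sigma_{c'}(x)$. If $\sigma'>\sigma$, the same monotonicity gives $c'+\sigma'\le c+\sigma$, which is impossible. If $\sigma'<\sigma$, it gives $c'+\sigma'\ge c+\sigma$. Thus $0\le\sigma-\sigma'\le c'-c$.

For (iii), observe that $V^q(x,s)=V(x,s-q(x))+sq(x)$. Inclusion (3.1) for $P^q$ therefore reads

$$c+\big(s-q(x)\big)\in\partial^+V\big(x,s-q(x)\big).$$

Its unique solution is $s=\sigma_c(x)+q(x)$. □

Since $\sigma_c(\bar x)=0$ exactly when $c\in I(\bar x)$, we obtain the following reformulation directly from (3.3).

**Corollary 3.2 (exact reformulation).** *A point $\bar x\in X$ is a local (global) solution of $(P_p)$ if and only if it is a local (global) minimizer of $\sigma_c$ on $X$ for $c=\varphi_p(\bar x)$. It is a strict local solution of $(P_o)$ if and only if it is a strict local minimizer of $\sigma_c$ on $X$ for $c=\varphi_o(\bar x)$.*

Unlike $\varphi_p$, the resolvent function is stable with respect to both the point and the data.

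**Theorem 3.3 (continuity and finite determinacy).** *Let $P$ be regular at $\bar x$, let $c\in I(\bar x)$, and put $t=\|x-\bar x\|$.*

**(i)** *The function $\sigma_c$ is Hölder continuous with exponent $1/2$ around $\bar x$.*

**(ii)** *If $P'$ is $j$-equivalent to $P$ with $j<\infty$, then $\sigma'_c(x)-\sigma_c(x)=O(t^{(j+1)/2})$.*

**(iii)** *Let $P$ be analytic. For every $k\ge1$ there is $j$ with the following property. If a smooth program $P'$ has $S'(\bar x)=S(\bar x)$, and its derivatives in $(x,y)$ of orders $0$ to $j$ agree with those of $P$ on $\{\bar x\}\times S(\bar x)$, then $\sigma_c'(x)-\sigma_c(x)=o(t^k)$.*

**Proof.** Let $V_1,V_2$ be finite concave functions on $\mathbb R$, and let $s_i$ maximize $\Phi_i(s):=V_i(s)-cs-s^2/2$. Strong concavity gives $\Phi_i(s_i)-\Phi_i(s)\ge(s-s_i)^2/2$. We apply this with $(i,s)=(1,s_2)$ and $(i,s)=(2,s_1)$ and add, obtaining

$$(s_1-s_2)^2\le (V_1-V_2)(s_1)-(V_1-V_2)(s_2). \tag{3.6}$$

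To prove (i), put $\Phi(x,s):=V(x,s)-cs-s^2/2$. Since $\sigma_c(\bar x)=0$, we have $\Phi(\bar x,0)>\Phi(\bar x,\pm\eta)$ for every $\eta>0$. For small $\eta$ these inequalities persist near $\bar x$ by (R1), and concavity then gives $|\sigma_c(x)|<\eta$. Thus $\sigma_c(x)\to0$ as $x\to\bar x$. If $L$ is a Lipschitz constant of $V$ around $(\bar x,0)$, inequality (3.6) yields

$$|\sigma_c(x)-\sigma_c(x')|^2\le2L\|x-x'\|$$

for $x,x'$ near $\bar x$.

In (ii), the data of $P$ and $P'$ differ by $O(t^{j+1})$, uniformly in $y\in Y$. Take $(x,s)$ near $(\bar x,0)$ and $y\in S'(x,s)$. By (R1) for $P'$, the point $y$ is close to $S(\bar x)$, and $g(x,y)_+=O(t^{j+1})$. By (R2), it lies within $O(t^{j+1})$ of $K(x)$. Hence $V(x,s)\le V'(x,s)+O(t^{j+1})$. The reverse estimate follows by symmetry. Both resolvent functions tend to zero by (i), so (3.6) proves (ii).

For (iii), put $Z=S(\bar x)$ and

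$$\rho(y):=\max\{f(\bar x,y)-V(\bar x,0),\ g_1(\bar x,y),\dots,g_p(\bar x,y)\}.$$

This function is nonnegative on $Y$ and vanishes exactly on $Z$. Take $\kappa$ and $N$ from (T5), and let $j=4Nk$. The program $P'$ is regular at $\bar x$ and has $I'(\bar x)=I(\bar x)$. By Taylor's formula, its function $\rho'$ satisfies $\rho'\ge\frac\kappa2\operatorname{dist}(\cdot,Z)^N$ near $Z$.

Let $s$ be either $\sigma_c(x)$ or $\sigma'_c(x)$. Then $s=O(\sqrt t)$ by (i). By (R1), we have $\rho=O(\sqrt t)$ on $S(x,s)$ and $\rho'=O(\sqrt t)$ on $S'(x,s)$. Both sets therefore lie within $O(t^{1/(2N)})$ of $Z$. At their points, the data of the two programs differ by

$$O\big(t^{(j+1)/(2N)}\big)=o(t^{2k}).$$

The argument used for (ii) now gives $V(x,s)-V'(x,s)=o(t^{2k})$, and (3.6) finishes the proof. □

**Example 3.4 (a linear follower).** Let $X=[-1,1]$, $Y=[-2,2]$, and $g=(-y,y-1)$. Take $F=a(x)+y$ and $f=b(x)y$. Then $V(x,s)=sa(x)+\min\{0,b(x)+s\}$, and (3.1) gives

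$$\sigma_c(x)=\operatorname{median}\{a(x)-c,\ -b(x),\ a(x)+1-c\}.$$

For $a=0$ and $b=x^2$, we have $\varphi_p(0)=1$ and $\varphi_p=0$ elsewhere. The resolvent function replaces this jump by $\sigma_1(x)=-x^2$. Similar linear followers are used in [16] to exhibit the failure of partial calmness.

## 4 Higher-Order Conditions for Pessimistic Bilevel Programs

For an integer $k\ge1$, set

$$\Delta_k(\bar x,c):=\liminf_{x\to\bar x,\ x\in X\setminus\{\bar x\}}\frac{\sigma_c(x)}{\|x-\bar x\|^k}, \tag{4.1}$$

with the value $+\infty$ at isolated points of $X$. For $*\in\{o,p\}$, the conditions for $(P_*)$ at $\bar x$ are

$$(N_k)\quad\Delta_k\big(\bar x,\varphi_*(\bar x)\big)\ge0,\qquad\qquad(S_k)\quad\Delta_k\big(\bar x,\varphi_*(\bar x)\big)>0.$$

The two models thus differ only in the choice of the level. Below, neighborhoods are understood relative to $X$.

### 4.1 Necessary and Sufficient Conditions

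**Theorem 4.1 (optimality conditions of every order).** *Let $P$ be regular at $\bar x\in X$, and let $*\in\{o,p\}$.*

**(i)** *If $\bar x$ is a local solution of $(P_*)$, then $(N_k)$ holds for every $k$.*

**(ii)** *If $(S_k)$ holds, then there is $\varepsilon>0$ such that*

$$\varphi_p(x)\ge\varphi_o(x)\ge\varphi_*(\bar x)+\varepsilon\|x-\bar x\|^k \tag{4.2}$$

*on a punctured neighborhood of $\bar x$. In particular, $\bar x$ is a strict local solution of $(P_*)$.*

**(iii)** *For $c\in I(\bar x)$, the number $\Delta_k(\bar x,c)$ is unchanged when $F,f,g$ are replaced by their Taylor polynomials of degree $2k$ in $x$ at $\bar x$. Thus $(N_k)$ and $(S_k)$ are pointbased conditions of order $2k$.*

**Proof.** In (i), we have $\varphi_p(x)\ge\varphi_*(x)\ge\varphi_*(\bar x)$ near $\bar x$, so (3.3) applies. Assertion (ii) follows from the upper estimate in (3.4). Assertion (iii) follows from Theorem 3.3(ii) with $j=2k$. □

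These conditions reduce to familiar ones in the classical cases. Suppose that $S(x,s)$ is single-valued and Lipschitz continuous around $(\bar x,0)$, and let $c=\varphi_p(\bar x)$. Then (3.1) and (3.4) give

$$|\sigma_c|\le|\varphi_p-c|\le C|\sigma_c|$$

near $\bar x$, and the two functions have the same sign. Hence $(N_1)$ is B-stationarity and $(S_2)$ is quadratic growth. In the minimax case $f=0$, the negative parts of $\sigma_c$ and $\varphi_p-c$ coincide.

The free level in (4.1) also covers problems without solutions. Let $c=\inf_X\varphi_p$, and let $\bar x$ be a limit point of a minimizing sequence at which $P$ is regular. Then $c\in I(\bar x)$ by (R1), and $\Delta_k(\bar x,c)\ge0$ for every $k$ by (3.3).

### 4.2 Completeness for Analytic Data

**Theorem 4.2 (one necessary condition describes the pessimistic solutions).** *Let $P$ be analytic. There is $k_0$ such that the following holds for every $k\ge k_0$, every $\bar x\in X$ at which $P$ is regular, and every $c\in I(\bar x)$:*

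$$\Delta_k(\bar x,c)\ge0\iff\varphi_p\ge c\ \text{ on a punctured neighborhood of }\bar x, \tag{4.3}$$

$$\Delta_k(\bar x,c)>0\iff\varphi_o>c\ \text{ on a punctured neighborhood of }\bar x. \tag{4.4}$$

*In particular, such a point is a local solution of $(P_p)$ if and only if it satisfies $(N_k)$ for $(P_p)$. It is a strict local solution of $(P_o)$ if and only if it satisfies $(S_k)$ for $(P_o)$.*

**Proof.** By (1.4) and (T1), the function $(x,c)\mapsto\sigma_c(x)$ is definable on $X\times\mathbb R$. So is

$$\mu(\bar x,c,t):=\inf\{\sigma_c(x)\mid x\in X,\ \|x-\bar x\|=t\},$$

where we put $\mu=1$ if the set is empty. Apply (T4) to $\mu$ with parameter $(\bar x,c)$, and let $k_0$ be the resulting exponent.

Fix $k,\bar x,c$ as in the statement. We have $\Delta_k(\bar x,c)=\liminf_{t\downarrow0}\mu(\bar x,c,t)/t^k$. By Theorem 3.3(i), the infimum defining $\mu$ is attained for small $t$ whenever the set is nonempty. There are three cases.

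- If $\mu\le-t^{k_0}$ for small $t$, then $\Delta_k<0$, and $\sigma_c$ takes negative values arbitrarily close to $\bar x$.
- If $\mu=0$ for small $t$, then $\Delta_k=0$. The function $\sigma_c$ is nonnegative near $\bar x$ and has zeros in every punctured neighborhood.
- If $\mu\ge t^{k_0}$ for small $t$, then $\Delta_k>0$, and $\sigma_c$ is positive on a punctured neighborhood.

Both equivalences now follow from (3.3). □

Combined with Theorem 3.3(iii), this gives a strong form of finite determinacy. Let $P$ be analytic and regular at $\bar x$, and suppose that $\bar x$ is not a local pessimistic solution. Then it is not a local pessimistic solution of any smooth program with the same set $S(\bar x)$ and the same derivatives, up to a certain finite order, on $\{\bar x\}\times S(\bar x)$.

Analyticity cannot be dropped from Theorem 4.2, as the single-level objective $F=-e^{-1/x^2}$ shows.

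### 4.3 The Gap Between the Two Conditions

We say that $P$ is *decided at order $k$* if $\Delta_k(\bar x,c)\ne0$ for all $\bar x\in X$ and $c\in\mathbb R$. For such a program, in both models and at every point,

$$(N_k)\iff\text{local optimality}\iff(S_k).$$

By (4.2), every local pessimistic solution is then a strict local optimistic solution. These implications use only Theorem 3.1. Accordingly, no regularity is assumed in this subsection.

Let $\mathcal P_D$ be the space of polynomials in $x$ of degree at most $D$. Identity (3.5) reduces the study of undecided programs to a question about a single function.

**Lemma 4.3 (codimension of flat contact).** *Let $X$ be definable, let $\psi:X\to\mathbb R$ be bounded and definable, and let $D\ge k-1$. Denote by $E$ the set of $q\in\mathcal P_D$ such that*

$$\liminf_{x\to\bar x,\ x\in X\setminus\{\bar x\}}\frac{\psi(x)+q(x)}{\|x-\bar x\|^k}=0 \tag{4.5}$$

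*for some $\bar x\in X$. Then $E$ is definable and has codimension at least $k$ in $\mathcal P_D$.*

**Proof.** Replacing $\psi$ by its lower semicontinuous hull on $X$ does not change the infimum of the quotient in (4.5) over any open punctured neighborhood. We may therefore assume that $\psi$ is lower semicontinuous. The set $E$ is definable by (T1). Since $\dim\mathcal P_D\ge k$, we may also assume that $e:=\dim E\ge1$.

*Step 1: a family of minimal values.* By (T1) and (T2), there are an open box $U\subset\mathbb R^e$, a definable $C^1$ immersion $a\mapsto q_a\in E$, and a definable $C^1$ map $\xi:U\to X$ such that (4.5) holds for $q_a$ at $\xi(a)$. Define

$$\mu(a,t):=\min\{\psi(x)+q_a(x)\mid x\in X,\ \|x-\xi(a)\|=t\},$$

with the value $1$ if the set is empty. By (4.5) and (T1),

$$\mu(a,t)=o(t^k)\quad\text{as }t\downarrow0,\ \text{ for each }a\in U. \tag{4.6}$$

*Step 2: estimates for its derivatives.* By (T2) and (4.6), we can shrink $U$ and choose $t_0\in(0,1)$ so that $\mu$ is $C^1$ and $|\mu|\le t^k$ on $U\times(0,t_0)$. In particular, the minimum is taken over a nonempty set there.

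After shrinking again, for each $i$ one of the relations

$$\partial_{a_i}\mu>t^{k-1/2},\qquad\partial_{a_i}\mu<-t^{k-1/2},\qquad|\partial_{a_i}\mu|\le t^{k-1/2}$$

holds on all of $U\times(0,t_0)$. In the first two cases, integration along a coordinate segment of length $\lambda>0$ in $U$ gives $\lambda t^{k-1/2}\le2t^k$. This is false for small $t$, so the third relation holds.

Now fix $a\in U$. By (4.6) and the mean value theorem on intervals $[t/2,t]$, there is a sequence $t_\nu\downarrow0$ with $\partial_t\mu(a,t_\nu)=o(t_\nu^{k-1})$. Altogether,

$$\nabla\mu(a,t_\nu)=o(t_\nu^{k-1}). \tag{4.7}$$

*Step 3: the tangent space.* Let $x_\nu$ attain $\mu(a,t_\nu)$. The function

$$b\mapsto\psi(x_\nu)+q_b(x_\nu)-\mu\big(b,\|x_\nu-\xi(b)\|\big)$$

is nonnegative and $C^1$ near $a$, and it vanishes at $a$. Its gradient at $a$ is therefore zero. The derivative of $b\mapsto\|x_\nu-\xi(b)\|$ at $a$ is bounded independently of $\nu$.

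Let $T\subset\mathcal P_D$ be the image of the derivative of $b\mapsto q_b$ at $a$, so that $\dim T=e$. The vanishing of the gradient and (4.7) give

$$h(x_\nu)=o(t_\nu^{k-1})\quad\text{for every }h\in T. \tag{4.8}$$

Pass to a subsequence along which $(x_\nu-\xi(a))/t_\nu$ converges to a unit vector $d$. Put $\ell(x):=\langle d,x-\xi(a)\rangle$, so that $\ell(x_\nu)/t_\nu\to1$. No nonzero linear combination of $1,\ell,\dots,\ell^{k-1}$ satisfies (4.8). These polynomials span a $k$-dimensional subspace of $\mathcal P_D$ that meets $T$ only at zero. Hence $e+k\le\dim\mathcal P_D$. □

**Theorem 4.4 (sharp codimension of the gap).** *Let $P$ be analytic, let $k\ge2$, and let $D\ge k-1$. The set of $q\in\mathcal P_D$ for which $P^q$ is not decided at order $k$ is definable and has codimension at least $k-1$. For every $k$ this bound is attained.*

**Proof.** Fix $c$. The function $\sigma_c$ is definable, and it is bounded on $X$ by (3.4). By (3.5) and Lemma 4.3, the set

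$$E_c:=\{q\in\mathcal P_D\mid\Delta_k^q(\bar x,c)=0\text{ for some }\bar x\in X\}$$

has codimension at least $k$. These sets form a definable family with one parameter. By (T3), their union has codimension at least $k-1$.

For sharpness, take $X=[-1,1]$, $F=x^{k+1}$, $f=0$, and $D=k-1$. Then $\sigma_c(x)=x^{k+1}-c$. Every constant $q$ gives $\Delta_k^q(0,c)=0$ at the level $c=q$. The constants have codimension $k-1$ in $\mathcal P_{k-1}$. □

**Corollary 4.5 (families and polynomial programs).**

**(i)** *Let $P_w$, $w\in[0,1]^r$, be analytic programs whose data are jointly analytic in $(w,x,y)$. For all $q\in\mathcal P_{r+1}$ outside a definable set of positive codimension, every program $P_w^q$ is decided at order $r+2$.*

**(ii)** *Fix analytic constraints $g$ and a subanalytic set $X$. Let $k\ge2$, $d\ge k-1$, and $d'\ge d+k-1$. In the space $\mathcal Q$ of polynomial pairs $(F,f)$ with $\deg F\le d$ and $\deg f\le d'$, the programs not decided at order $k$ form a definable set of codimension at least $k-1$.*

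**Proof.** In (i), the exceptional set for each $w$ has codimension at least $r+1$. By (T3), the union of these sets has positive codimension.

In (ii), let $\mathcal B\subset\mathcal Q$ be the set in question, which is definable by (T1). The map $(P,q)\mapsto(P^q,q)$ is a definable bijection of $\mathcal Q\times\mathcal P_{k-1}$. The preimage of $\mathcal B\times\mathcal P_{k-1}$ therefore has dimension $\dim\mathcal B+\dim\mathcal P_{k-1}$. By Theorem 4.4, its fibers over $\mathcal Q$ have dimension at most $\dim\mathcal P_{k-1}-(k-1)$. Now (T3) gives the claim. □

For $k=2$, one implication survives without analyticity.

**Proposition 4.6 (arbitrary smooth data).** *Let $P$ be any program. For almost every affine function $q$, each local solution of the optimistic or pessimistic problem for $P^q$ satisfies the corresponding condition $(S_2)$.*

**Proof.** Let $B$ be a closed ball with rational center and radius that meets $X$. Put

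$$\omega(a,c):=\inf\{\sigma_c(x)+\langle a,x\rangle\mid x\in X\cap B\}.$$

This function is concave in $a$, and it is Lipschitz continuous by Theorem 3.1(ii). Call $(a,c)$ *good* if there are $\zeta\in\mathbb R^n$ and $M>0$ such that

$$\omega(a+h,c)\ge\omega(a,c)+\langle\zeta,h\rangle-M\|h\|^2\quad\text{for all }h. \tag{4.9}$$

The good pairs form a countable union of closed sets. For each $c$, almost every $a$ gives a good pair, by Alexandrov's theorem [23, Theorem 13.51] and the Lipschitz bound. By Fubini's theorem, the remaining pairs form a null set. Its image under the Lipschitz map $(a,c)\mapsto(a,-\omega(a,c))$ is also null.

Let $q=\langle a,\cdot\rangle+b$, where $(a,b)$ lies outside these images for all $B$. Let $\bar x$ be a local solution for $P^q$ with value $c$. By (3.3) and (3.5), the function $\sigma_c+q$ is nonnegative near $\bar x$ and vanishes at $\bar x$. For a suitable $B$ containing $\bar x$ in its interior, we thus have $\omega(a,c)=-b$, attained at $\bar x$. Hence $(a,c)$ is good.

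Since $\omega(a+h,c)\le\omega(a,c)+\langle\bar x,h\rangle$, we must have $\zeta=\bar x$ in (4.9). Taking $h=-(x-\bar x)/(2M)$ gives

$$\sigma_c(x)+q(x)\ge\frac{\|x-\bar x\|^2}{4M}\quad\text{for }x\in X\cap B.\qquad\square$$

### 4.4 Pessimistic Versus Optimistic Bilevel Programs

We now show that the two hierarchies cannot be strengthened. A smooth function is *flat* at $\bar x$ if it vanishes there together with all its derivatives.

**Lemma 4.7 (flat majorants).** *Let $h:X\to\mathbb R$ satisfy $h(x)_+=O(\|x-\bar x\|^k)$ for every $k$. Then there is a smooth function $q$, flat at $\bar x$, such that $q>h$ on a punctured neighborhood of $\bar x$.*

**Proof.** Choose a smooth $\chi\ge0$ that is supported in $\{1/2\le\|x\|\le4\}$ and equals one on $\{1\le\|x\|\le2\}$. For large $i$, put

$$a_i:=2^{-i^2}+\sup\{h(x)_+\mid x\in X,\ 2^{-i}\le\|x-\bar x\|\le2^{1-i}\},$$

where $\sup\emptyset=0$. Then $a_i=O(2^{-ik})$ for every $k$. The series $q(x):=\sum_i a_i\chi(2^i(x-\bar x))$ therefore converges uniformly with all its derivatives, and its sum has the required properties. □

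**Theorem 4.8 (the hierarchies exhaust all pointbased conditions).** *Let $P$ be a smooth program regular at $\bar x\in X$, and let $*\in\{o,p\}$.*

**(i)** *All pointbased necessary conditions for $(P_*)$ hold at $\bar x$ if and only if $(N_k)$ holds for every $k$.*

**(ii)** *Some pointbased sufficient condition for $(P_*)$ holds at $\bar x$ if and only if $(S_k)$ holds for some $k$.*

**(iii)** *Let $k$ be even. Then $(N_k)$ implies every pointbased necessary condition of order $k-1$, and every pointbased sufficient condition of order $k-1$ implies $(S_k)$.*

**Proof.** Put $c=\varphi_*(\bar x)$. This level is unchanged by any perturbation (3.2) with $q(\bar x)=0$. Theorem 4.1 gives the "only if" part of (i) and the "if" part of (ii).

Suppose that all conditions $(N_k)$ hold. Lemma 4.7 with $h=-\sigma_c$ provides a flat $q$ such that $\sigma_c+q>0$ on a punctured neighborhood. By (3.3) and (3.5), we have $\varphi_p^q\ge\varphi_o^q>c$ there. Thus $\bar x$ is a local solution for $P^q$. Since $P^q$ is $\infty$-equivalent to $P$, every pointbased necessary condition holds for $P$. This proves (i).

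Suppose next that no condition $(S_k)$ holds. Then there are distinct points $x_\nu\in X\setminus\{\bar x\}$ converging to $\bar x$ with $\sigma_c(x_\nu)\le\|x_\nu-\bar x\|^\nu$. Apply Lemma 4.7 to the function that equals $\|x_\nu-\bar x\|^\nu$ at $x_\nu$ and zero elsewhere. We obtain a flat $q$ such that $\sigma_c(x_\nu)-q(x_\nu)<0$ for large $\nu$. Hence

$$\varphi_o^{-q}(x_\nu)\le\varphi_p^{-q}(x_\nu)<c.$$

Thus $\bar x$ is not a local solution for the $\infty$-equivalent program $P^{-q}$. This proves (ii).

For (iii), take $q=\|x-\bar x\|^k$. The programs $P^{\pm q}$ are $(k-1)$-equivalent to $P$, and $\Delta_k^{\pm q}=\Delta_k\pm1$. By Theorem 4.1, condition $(N_k)$ makes $\bar x$ a local solution for $P^q$. Likewise, the failure of $(S_k)$ excludes its local optimality for $P^{-q}$. □

The perturbations in (iii) are polynomial. That assertion therefore also covers conditions that are required to be valid only for analytic, or only for polynomial, programs.

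Combining Theorems 4.2 and 4.8 gives the exact relationship between the two models.

**Corollary 4.9 (what pointbased conditions detect).** *Let $P$ be analytic and regular at $\bar x\in X$. Each statement in the first column is equivalent to the validity of the indicated inequality on a punctured neighborhood of $\bar x$.*

| | for $(P_p)$ | for $(P_o)$ |
|---|---|---|
| All pointbased necessary conditions hold | $\varphi_p(x)\ge\varphi_p(\bar x)$ | $\varphi_p(x)\ge\varphi_o(\bar x)$ |
| Some pointbased sufficient condition holds | $\varphi_o(x)>\varphi_p(\bar x)$ | $\varphi_o(x)>\varphi_o(\bar x)$ |

Thus necessary conditions always test the pessimistic value function, and sufficient conditions always test the optimistic one.

Both limitations appear in Example 3.4 with $b=0$. If $a(x)=x$, every point of $X$ satisfies all pointbased necessary conditions for $(P_o)$, although $\varphi_o(x)=x$. If $a(x)=x^2$, the origin is a strict global solution of $(P_p)$, but no pointbased sufficient condition holds there. This does not conflict with Theorem 4.2, where the order $k_0$ depends on the given analytic program.

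The same argument limits any approach that first establishes continuity of $\varphi_p$.

**Corollary 4.10 (pointbased criteria for semicontinuity).** *Let $P$ be regular at $\bar x$ and satisfy a pointbased condition that guarantees lower semicontinuity of $\varphi_p$ at $\bar x$ relative to $X$. Then $\varphi_p(x)-\varphi_o(x)\to0$ as $x\to\bar x$ in $X\setminus\{\bar x\}$.*

**Proof.** The condition also holds for $P^q$ with the flat function $q=-\exp(-\|x-\bar x\|^{-2})$. For every $c<\varphi_p(\bar x)$, we get $\varphi_p^q\ge c$ near $\bar x$. By (3.3) and (3.5), it follows that $\sigma_c\ge-q>0$, and hence $\varphi_o>c$, on a punctured neighborhood. The upper semicontinuity of $\varphi_p$ at $\bar x$ finishes the proof. □

## 5 Upper Multiplier Conditions for Pessimistic Programs

The upper subdifferential conditions of [6, Section 5] impose a requirement on *every* multiplier of a certain system. Under convexity, a rule with this logical form becomes complete once the multipliers are allowed to be truncated power series.

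**Definition 5.1 (multiplier arcs).** A *multiplier arc of order $j$* at $\bar x$ is a smooth curve $t\mapsto(x,y,u,\tau)$ with $x(0)=\bar x$, $y(0)\in S(\bar x)$, and $\tau(0)=0$ such that, as $t\downarrow0$,

$$x\in X,\qquad u\ge0,\qquad\tau\ge0, \tag{5.1}$$

$$\nabla_yf(x,y)+\nabla_yg(x,y)^\top u-\tau\nabla_yF(x,y)=O(t^{j+1}), \tag{5.2}$$

$$g(x,y)_+=O(t^{j+1}),\qquad u^\top g(x,y)=O(t^{j+1}). \tag{5.3}$$

The *upper condition* $(U_j)$ holds if, for every such arc, the Taylor polynomial of degree $j$ at $t=0$ of

$$t\mapsto\tau(t)\big(F(x(t),y(t))-\varphi_p(\bar x)\big) \tag{5.4}$$

is either zero or has a positive first nonzero coefficient.

Relations (5.2) and (5.3), and the sign test on (5.4), involve only finitely many Taylor coefficients of the arc. Apart from $\varphi_p(\bar x)$, they use only derivatives of the data of order at most $j+1$ at the single point $(\bar x,y(0))$. No convex combination of different replies occurs.

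**Theorem 5.2 (complete multiplier rule).** *Let $P$ be regular at $\bar x\in X$. Assume that $f(x,\cdot)$ and all $g_i(x,\cdot)$ are convex and that $F(x,\cdot)$ is concave for $x$ near $\bar x$.*

**(i)** *If $\bar x$ is a local solution of $(P_p)$, then $(U_j)$ holds for every $j$.*

**(ii)** *If $P$ is analytic and $\bar x$ is not a local solution of $(P_p)$, then $(U_j)$ fails for some $j$.*

**Proof.** Put $c=\varphi_p(\bar x)$. For (i), consider a multiplier arc of order $j$. The function

$$L_t(w):=f(x,w)-\tau F(x,w)+u^\top g(x,w)$$

is convex, and its gradient at $y$ is $O(t^{j+1})$ by (5.2). Choose $w_t\in S(x)$ with $F(x,w_t)=\varphi_p(x)$. Since $Y$ is bounded,

$$V(x,0)-\tau\varphi_p(x)\ \ge\ L_t(w_t)\ \ge\ L_t(y)-O(t^{j+1}).$$

By (5.3) and (R2), we have $f(x,y)\ge V(x,0)-O(t^{j+1})$. Therefore

$$L_t(y)\ge V(x,0)-\tau F(x,y)-O(t^{j+1}).$$

These two estimates, together with $\varphi_p(x)\ge c$, give $\tau(F(x,y)-c)\ge-O(t^{j+1})$. This is $(U_j)$.

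For (ii), Corollary 3.2 provides points $x_\nu\to\bar x$ in $X$ with $\tau_\nu:=-\sigma_c(x_\nu)>0$. By Theorem 3.3(i), we have $\tau_\nu\to0$. By (2.2) and (3.1), there are $y_\nu\in S(x_\nu,-\tau_\nu)$ with

$$F(x_\nu,y_\nu)\le c-\tau_\nu<c.$$

By (R1), we may assume that $y_\nu\to\bar y\in S(\bar x)$. The Mangasarian–Fromovitz condition at $(\bar x,\bar y)$ shows that, for large $\nu$, the tilted problems have KKT multipliers $u_\nu$ at $y_\nu$, and that these multipliers are bounded. We may assume that $u_\nu\to\bar u$.

Consider the points $(x,y,u,\tau)$ in a ball around $(\bar x,\bar y,\bar u,0)$ that satisfy (5.1), satisfy (5.2) and (5.3) with zero right-hand sides, and have $\tau>0$ and $F(x,y)<c$. They form a definable set whose closure contains the center of the ball. By (T5), an analytic curve starting at the center lies in this set for small $t>0$.

This curve is a multiplier arc of every order. Along it, the function (5.4) is analytic and negative for small $t>0$. Its first nonzero Taylor coefficient is therefore negative, and $(U_j)$ fails for the corresponding index $j$. □

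As an illustration, take Example 3.4 with $a=0$ and $b=x^2$. At the origin this program is $1$-equivalent to the one with $b=0$, for which every point is optimal. Hence no pointbased necessary condition of order one rejects the origin. On the other hand, the arc $x=t$, $y=0$, $u=0$, $\tau=t^2$ turns (5.4) into $-t^2$. Thus $(U_2)$ detects the jump of $\varphi_p$.

## 6 Concluding Remarks

Under lower-level regularity, the discontinuity of $\varphi_p$ is no obstacle to necessary optimality conditions. Local pessimistic optimality is equivalent to local minimality of a Hölder continuous function. For analytic data, every nonoptimal point is rejected at a finite order. The limitations of pointbased conditions concern sufficiency in the pessimistic model and necessity in the optimistic one. Overcoming them requires information about nearby decisions of the leader, such as partial calmness or a prescribed structure of the follower's problem.

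We make no claim of computational efficiency. For a nonconvex follower, verifying $(N_k)$ involves global minimization in the Taylor model of the lower-level problem, and our explicit multiplier rule is restricted to the convex–concave setting of Section 5. The proof of Theorem 4.2 gives no explicit bound on $k_0$ for an individual program, although Theorem 4.4 shows that high orders are needed only in high codimension. Effective bounds on this order, and numerical methods based on (1.4), remain to be studied.
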